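# Network-Independent Fluctuation Bounds for Switched Networks with Unknown Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifnassab, Tsitsiklis, and Golestani bounded the backlog under the Max-Weight policy by a network-dependent multiple of the cumulative fluctuation of the arrivals. We determine, up to logarithmic factors, the best network-independent constant available to a scheduler that does not know the arrival rates. Consider an initially empty multi-hop network with $n$ queues, fixed routing, and a compact set of service vectors, in which service at any queue may be switched off. We construct a causal policy with the following guarantee for every rate vector in the capacity region, boundary included. At all times, the Euclidean norm of the backlog is at most $O(\sqrt n\log^{3/2}n)$ times the largest fluctuation so far, plus $O(n)$ slots' worth of maximal service. The implied constants are absolute, and some networks force a factor $\sqrt n$ even on a scheduler that knows the future. In contrast, no deterministic policy based on the current queue lengths and a bounded amount of memory has a network-independent constant, even with two queues. Our policy uses the arrival history, and we do not claim that it is computationally efficient.

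## 1. Introduction

This paper is about the best possible constant in a deterministic inequality for switched networks. The inequality, proved in [1], bounds the backlog under the Max-Weight (MW) policy by a multiple of the cumulative fluctuation of the arrivals around their rate. It holds at all times, even at critical load, although the policy is never told the rate. However, the multiple depends on the geometry of the service vectors, and there must be finitely many of them.

We ask whether this dependence is the price of not knowing the rate. It is not. For networks with $n$ queues, fixed routing, and any compact set of service vectors in which service can be switched off, we obtain:

- (a) A causal policy whose constant is $O(\sqrt n\log^{3/2}n)$ in the Euclidean norm and $O(n\log^2n)$ in any monotone norm, whatever the shape of the capacity region.
- (b) Examples in which every schedule has a constant of at least $\sqrt n$ in the Euclidean norm and $n$ in the $\ell_1$ norm. In the worst case over networks, ignorance of the rate therefore costs only a polylogarithmic factor in these norms.
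- (c) A proof that no deterministic policy based on queue lengths and bounded memory has a constant depending on $n$ alone.

The main tool is a geometric fact. As an unknown point of a convex set is located more and more accurately, one can choose estimates whose errors can be repaired almost exactly, without leaving the set, at all but $O(n\log^2n)$ dyadic scales.

### 1.1. General Background

A scheduler that knows the rate vector $\lambda$ can offer service at that rate, and the backlog is then controlled by the burstiness of the traffic. This underlies deterministic service guarantees for links and switches [4, 5, 6]. The MW policy [7] needs no such knowledge.

Let $\Delta_\lambda(T)$ be the largest distance, up to time $T$, between the cumulative arrivals and $t\lambda$. Theorem 2 of [1] states that under MW,
$$\|Q(T)-q(T)\|_2\le C\big(1+\|\lambda\|_2+\Delta_\lambda(T)\big),\tag{1}$$
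where $q(\cdot)$ is the fluid solution with the same initial state and $C$ depends on the network. If the network starts empty and $\lambda$ is in the capacity region, then $q\equiv0$. Bounded fluctuations thus give bounded queues, even at full load.

The obvious alternative to MW is to serve at the feasible rate closest to the empirical one. Its error in slot $t$ is at most of order $\Delta_\lambda(t)/t$. This is adequate when fluctuations grow like a power of $t$, but for bounded fluctuations it only gives a bound of order $\log T$. A safety margin does not help, since there is no room for one on the boundary of the capacity region. The difficulty is to obtain a bound that is uniform in time and over networks at once.

### 1.2. Related Literature

Inequality (1) rests on a sensitivity theorem for subgradient flows of convex functions with finitely many linear pieces [2]. That theorem fails with infinitely many pieces [3]. Related boundedness results for greedy rounding [8, 9] require finitely many face normals, and their constants depend on the polytopes.

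In adversarial queueing, MW is stable for fixed traffic on a fixed network at critical load [10], but its queues can be exponentially large in time-varying networks [11]. The tracking algorithm in [12] has backlog proportional to a window length, with the network size treated as a constant. For random arrivals, [13] gives peak backlog bounds of order $\sqrt T$ at critical load, and logarithmic bounds with a geometry-dependent threshold under slack. Policies that learn a rate allocation are shown to be stable in [14]. In a related pursuit problem with imprecise observations, a target with freely varying velocity can gain a lead of order $T^{1/3}$ [15]; our reference rate is unknown but fixed. I know of no earlier time-uniform bound at critical load, for unknown rates, whose constant depends only on $n$.

Several ingredients of our proof are borrowed. Choosing the hypothesis with the most volume is the idea of the halving algorithm [16]. Volumes of parallel bodies at many scales serve as potentials in contextual search and cutting-plane methods [17, 18]. Our Euclidean refinement uses the inner-product argument common to Blackwell's theorem [19] and MW, and our rounding step is in the style of [20]. The new ingredients are a potential built from approximate normal cones, and its link to the repair of past service errors.

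### 1.3. Preview of Results

For an initially empty network and any $\lambda$ in the capacity region, our policy satisfies
$$\|Q(T)\|_2\le c\sqrt n\,\log^{3/2}(2n)\,\Delta_\lambda(T)+c\,n\,b,\tag{2}$$
where $c$ is absolute and $b$ is the norm of the vector of maximal service rates. For $\lambda$ outside the capacity region, the same bound holds for the excess of $Q(T)$ over the MW fluid solution started at zero. Both statements follow from Theorem 1, which implements any Lipschitz rule for converting arrival rates into service rates. Unlike (1), our results do not concern MW itself, and they do not cover MW fluid solutions with a nonzero initial state.

The separation in (c) is polynomial in time. On a two-queue network whose capacity region has a circular arc in its boundary, bounded fluctuations can drive any deterministic queue-length-based policy to a backlog of order $T^{1/5}$ by time $T$. The right-hand side of (2) stays bounded.

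### 1.4. Outline

Section 2 gives the model. Section 3 states the main result, and Section 4 states the converse results. The proofs are in Sections 5 and 6, and Section 7 lists open problems.

## 2. System Model and Preliminaries

### 2.1. Notation and Conventions

The relation $\preceq$ and the operations $|x|$, $[x]^+$, $\min$, and $\max$ act componentwise on vectors. The letter $c$ denotes positive absolute constants, which may change from line to line.

We fix a *monotone* norm on $\mathbb R^n$, meaning that $|x|\preceq|x'|$ implies $\|x\|\le\|x'\|$. Every $\ell_p$ norm is monotone. We set
$$(\kappa,a_n)=\begin{cases}\big(\sqrt n,\ \sqrt n\,\log^{3/2}(2n)\big),&\text{for the Euclidean norm},\\ \big(n,\ n\log^2(2n)\big),&\text{for any other monotone norm}.\end{cases}$$

For $X:\mathbb Z_+\to\mathbb R^n$, define
$$\Gamma X(T)=\max_{0\le t\le T}\big(X(T)-X(t)\big).$$
Then $0\preceq\Gamma(X+X')\preceq\Gamma X+\Gamma X'$, and
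$$\Gamma X(T+1)=\big[\Gamma X(T)+X(T+1)-X(T)\big]^+.\tag{3}$$
Bounding each coordinate separately gives
$$\|\Gamma X(T)\|\le2\kappa\max_{t\le T}\|X(t)\|.\tag{4}$$

### 2.2. The Network Model

A network consists of $n$ queues, a nonnegative $n\times n$ routing matrix $R$, and a compact set $\mathcal S\subset\mathbb R^n_+$ of service vectors, not all zero. As in [1], we assume that $\mathcal S$ is closed under setting a component to zero. Unlike [1], we allow $\mathcal S$ to be infinite.

Given arrivals $A(t)\in\mathbb R^n_+$ and choices $\mu(t)\in\mathcal S$, the queue lengths evolve as
$$Q(t+1)=Q(t)+A(t)+(R-I)\min\big(\mu(t),Q(t)\big).\tag{5}$$
A policy is *causal* if $\mu(t)$ is determined by $Q(0)$ and $A(0),\dots,A(t-1)$. We make no probabilistic assumptions.

Let $P$ be the convex hull of $(I-R)\mathcal S$. We call $P\cap\mathbb R^n_+$ the *capacity region*; it contains every stabilizable rate vector (cf. Section 2.2 of [1]). Let
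$$\beta=\max_{\mu\in\mathcal S}\max\big(\mu,\ |(I-R)\mu|\big),\qquad b=\|\beta\|.$$
Thus $P$ has diameter at most $2b$. For $\lambda\in\mathbb R^n_+$, let
$$D(t)=\sum_{s<t}A(s),\qquad \Delta_\lambda(T)=\max_{0\le t\le T}\|D(t)-t\lambda\|.$$

### 2.3. Rate Maps and Fluid Solutions

A *rate map* is any function $\Lambda:\mathbb R^n_+\to P$. It specifies the net service rates that we would use if the arrival rates were known. It is *$L$-Lipschitz at $\lambda$* if $\|\Lambda(z)-\Lambda(\lambda)\|\le L\|z-\lambda\|$ for all $z\in\mathbb R^n_+$. The associated fluid trajectory is
$$q(t)=\big[Q(0)+t\big(\lambda-\Lambda(\lambda)\big)\big]^+.\tag{6}$$

The main example is a *nearest-point map*, which sends $z$ to a closest point of $P$. It fixes every $\lambda$ in the capacity region and is 2-Lipschitz there, by the triangle inequality. In the Euclidean norm it is 1-Lipschitz everywhere.

In the Euclidean case, $\Lambda(\lambda)$ maximizes $(\lambda-\Lambda(\lambda))^Tx$ over $x\in P$. Hence $t(\lambda-\Lambda(\lambda))$ solves $\dot q\in\lambda-\operatorname{argmax}_{x\in P}q^Tx$. For finite $\mathcal S$, Proposition 2 of [1] says that a solution of this inclusion with a nonnegative initial state is the MW fluid solution. So when $Q(0)=0$, (6) is the MW fluid solution.

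## 3. Main Result: A Network-Independent Bound

**Theorem 1.** *For every network, monotone norm, and rate map $\Lambda$, there is a causal policy with the following property. Consider any initial state and arrival sequence, any $\lambda\in\mathbb R^n_+$, and any $L\ge1$ such that $\Lambda$ is $L$-Lipschitz at $\lambda$. Let $q(\cdot)$ be given by (6). Then, for all $T\in\mathbb Z_+$,*
$$\big\|[Q(T)-q(T)]^+\big\|\le c\,a_n\big(b+L\,\Delta_\lambda(T)\big)+2nb,$$
*where $c$ is an absolute constant.*

The policy is not given $\lambda$, $L$, $T$, or the size of the fluctuations. Applying the theorem to a nearest-point map gives the following.

**Corollary 1.** *For every network and monotone norm, there is a causal policy such that, for all arrival sequences and all $T$:*

*(a) For every $\lambda$ in the capacity region,*
$$\|Q(T)\|\le\|Q(0)\|+c\,a_n\big(b+\Delta_\lambda(T)\big)+2nb.$$

*(b) If the norm is Euclidean, $\mathcal S$ is finite, and $Q(0)=0$, then for every $\lambda\in\mathbb R^n_+$, the MW fluid solution $q(\cdot)$ started at zero satisfies*
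$$\big\|[Q(T)-q(T)]^+\big\|_2\le c\sqrt n\,\log^{3/2}(2n)\,\Delta_\lambda(T)+c\,n\,b.$$

## 4. Converse Results

Say that a policy *has constant $C$* on a network if, for some finite $C_0$, it guarantees
$$\|Q(T)\|\le C_0+C\,\Delta_\lambda(T)$$
from the empty state, for all arrivals, all $\lambda$ in the capacity region, and all $T$. Since $C_0$ is unrestricted, the lower bounds below concern the multiplicative constant alone.

**Theorem 2.** *On the single-hop network with $\mathcal S=\{0,1\}^n$ and the $\ell_p$ norm, no policy has a constant smaller than $n^{1/p}$. This holds even for policies that know $\lambda$ and all future arrivals.*

The optimal network-independent constant therefore lies between $\sqrt n$ and $c\sqrt n\log^{3/2}(2n)$ in the Euclidean norm. For the total backlog ($p=1$), it lies between $n$ and $cn\log^2(2n)$.

A causal policy has *$F$ modes* if there are $F$ maps from $\mathbb R^n_+$ to $\mathcal S$ such that, in every slot, the policy applies one of them to $Q(t)$. The mode may depend on the whole history. Policies with one mode include MW, MW-$\alpha$, and MW-$f$, with ties broken as a function of the queue lengths.

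Let $\mathcal A=\{(\cos\psi,\sin\psi):\pi/6\le\psi\le\pi/3\}$. A compact subset of $\mathcal A$ *generates* a two-queue single-hop network, whose service vectors are its points and the vectors obtained from them by zeroing components. We use the Euclidean norm on these networks.

**Theorem 3.** *Consider a policy with $F$ modes.*

*(a) If it has constant $C$ on a network generated by $N$ points of $\mathcal A$, then*
$$C\ge\frac{\sqrt{N/F}-1}{2\sqrt2}.$$

*(b) On the network generated by $\mathcal A$, for every $H>0$ there are $\lambda\in\mathcal A$ and arrivals with $\sup_T\Delta_\lambda(T)\le\sqrt2$ such that, starting empty, $\|Q(t)\|_2>H$ for some $t\le24F^2(2H+1)^5+1$.*

On all of these networks $n=2$ and $b<2$, so Corollary 1 provides absolute values of both $C$ and $C_0$.

## 5. Proof of Theorem 1

Suppose that we served at rate $x$ for one unit of time, and later prefer the estimate $x'$. We can repair the error by serving at some rate $y\in P$ for $M$ further units, provided that $x+My\approx(M+1)x'$. This may be impossible, for example when $x$ and $x'$ are distinct vertices of $P$. But then the directions nearly normal to $P$ at $x$ and at $x'$ are well separated, and one of these two sets has substantially less volume than their union. We always choose the plausible rate with the most nearly normal directions, so each failed repair forces a potential to drop.

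Subsection 5.1 makes this precise. Subsections 5.2 and 5.3 construct planned rates $u(t)\in P$, first for a known and then for an unknown accuracy of estimation. Subsection 5.4 converts them into service vectors.

Throughout, let
$$M=10n,\qquad\eta=\frac1{nM},\qquad J=\big\lceil\log_2\big(2n(M+1)\big)\big\rceil.$$

### 5.1. Sharpest Points

Let $B$ be the unit ball of the dual norm, and let $h(\nu)=\max_{x\in P}\nu^Tx$. For $x\in P$ and $s\ge0$, define the set of nearly normal directions
$$N(x,s)=\{\nu\in B:\ h(\nu)-\nu^Tx\le s\}.$$
It is compact and convex, contains $0$, increases with $s$, and satisfies
$$N(x,s)\subseteq N\big(x',\,s+\|x-x'\|\big),\qquad x'\in P.\tag{7}$$

For $\sigma>0$ and $r>0$, let
$$\varphi_\sigma(x,s)=\log\frac{\operatorname{vol}\big(N(x,s)+\sigma B\big)}{\operatorname{vol}(\sigma B)},\qquad \Psi(x,r)=\int_0^\eta\varphi_\sigma(x,\sigma r)\,d\sigma.$$
We call $\Psi(x,r)$ the *sharpness* of $x$ at accuracy $r$. It is nondecreasing in $r$. Since $\sigma B\subseteq N(x,s)+\sigma B\subseteq(1+\sigma)B$, we have
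$$0\le\varphi_\sigma(x,s)\le n\log(1+1/\sigma).\tag{8}$$

By continuity of volume along decreasing compact sets, $\varphi_\sigma(x,\cdot)$ is right-continuous. With (7), this makes $\varphi_\sigma(\cdot,s)$ upper semicontinuous. By (8) and Fatou's lemma, so is $\Psi(\cdot,r)$. Every nonempty compact subset of $P$ therefore has a sharpest point.

Define the *repair defect*
$$w(x,x',r)=\frac1r\min_{y\in P}\big\|(x'-x)-M(y-x')\big\|.$$
Taking $y=x'$ shows that $w\le1$ when $\|x-x'\|\le r$.

**Lemma 1.** *If $x,x',\xi\in P$ are within distance $r$ of each other, then*
$$\frac{\log2}{M}\min\Big(w(x,x',r),\frac1n\Big)\le2\int_0^\eta\varphi_\sigma(\xi,2r)\,d\sigma-\Psi(x,r)-\Psi(x',r).$$

*Proof.* Write $w=w(x,x',r)$ and $e=(x'-x)/r$, so that $\|e\|\le1$. For $0<\sigma\le\eta$, let
$$G=N(x,\sigma r)+\sigma B,\qquad G'=N(x',\sigma r)+\sigma B,\qquad \widehat G=N(\xi,2r)+\sigma B.$$
By (7), $G\cup G'\subseteq\widehat G$. Hence
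$$d(\sigma):=2\varphi_\sigma(\xi,2r)-\varphi_\sigma(x,\sigma r)-\varphi_\sigma(x',\sigma r)\ge0.$$
We will show that $d(\sigma)\ge\log2$ whenever also $\sigma\le w/M$. The lemma then follows by integrating over $(0,\eta)$, since $\eta=1/(nM)$.

Fix such a $\sigma$. If $\nu\in N(x,\sigma r)$, then $\nu^Tx'\le h(\nu)\le\nu^Tx+\sigma r$, so $\nu^Te\le\sigma$. The symmetric statement holds for $x'$. Thus
$$\nu^Te\le2\sigma\ \text{ on }G,\qquad\qquad \nu^Te\ge-2\sigma\ \text{ on }G'.\tag{9}$$

Next, $w$ is the distance from $e$ to the compact convex set $M(P-x')/r$. By duality, there is $\nu\in B$ such that
$$\nu^Te=w+Mg,\qquad\text{where }g=\big(h(\nu)-\nu^Tx'\big)/r\ge0.$$
Let $\nu^\circ=\nu$ if $g\le\sigma$, and $\nu^\circ=(\sigma/g)\nu$ otherwise. In both cases, $\nu^\circ\in N(x',\sigma r)\subseteq G'$ and $(\nu^\circ)^Te\ge M\sigma$.

Consider the set
$$G''=\frac1{2n}\nu^\circ+\Big(1-\frac1{2n}\Big)G'.$$
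It is contained in $G'$ by convexity, and its volume is at least $\frac12\operatorname{vol}G'$. On $G''$ we have $\nu^Te\ge5\sigma-2\sigma>2\sigma$, so $G''$ is disjoint from $G$ by (9). Therefore
$$\operatorname{vol}\widehat G\ge\operatorname{vol}G+\tfrac12\operatorname{vol}G'\ge\sqrt{2\operatorname{vol}G\operatorname{vol}G'},$$
which gives $d(\sigma)\ge\log2$. ∎

Now fix $\theta>0$ and let $r_k=\theta2^{-k}$. Consider nonempty compact sets
$$P\supseteq K_0\supseteq K_1\supseteq\cdots,\qquad\operatorname{diam}K_k\le r_k.\tag{10}$$
Let $x_k$ maximize $\Psi(\cdot,r_k)$ over $K_k$, and let $w_j=w(x_j,x_{j+J},r_j)$.

**Lemma 2.** *For every $k$ for which $K_0,\dots,K_k$ are given,*
$$\sum_{0\le j\le k-J}\min(w_j,1/n)\le c\log^2(2n).$$

*Proof.* Fix $\xi\in K_k$ and $j\le k-J$. The points $x_j$, $x_{j+J}$, and $\xi$ all lie in $K_j$. By maximality and by monotonicity in $r$, both $\Psi(x_j,r_j)$ and $\Psi(x_{j+J},r_j)$ are at least $\Psi(\xi,r_{j+J})$. Lemma 1 thus gives
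$$\min(w_j,1/n)\le\frac{2M}{\log2}\int_0^\eta\big[\varphi_\sigma(\xi,2r_j)-\varphi_\sigma(\xi,\sigma r_{j+J})\big]\,d\sigma.$$

For fixed $\sigma$, let $\ell=J+1+\lceil\log_2(1/\sigma)\rceil$. Then $\sigma r_{j+J}\ge2r_{j+\ell}$, so the integrand is at most $\varphi_\sigma(\xi,2r_j)-\varphi_\sigma(\xi,2r_{j+\ell})$. The sum of these differences over $j$ telescopes, and by (8) it is at most $\ell n\log(1+1/\sigma)$. Since $Mn=1/\eta$,
$$\sum_j\min(w_j,1/n)\le\frac c\eta\int_0^\eta\Big(J+2+\log_2\frac1\sigma\Big)\log\Big(1+\frac1\sigma\Big)\,d\sigma\le c\log^2(2n).$$
The last step follows by substituting $\sigma=\eta s$, because $J$ and $\log(1/\eta)$ are at most $c\log(2n)$. ∎

Call $j$ *good* if $w_j\le1/n$, and *bad* otherwise. By Lemma 2, there are at most $cn\log^2(2n)$ bad indices, however long the sequence is.

### 5.2. Planning with a Known Accuracy

Let *block $k$* consist of the $2^k$ slots $2^k-1,\dots,2^{k+1}-2$.

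**Proposition 1.** *Suppose that $\theta$ is known and that sets $K_k$ satisfying (10) are revealed at the starts of the blocks. There is a rule that chooses $u_k\in P$ from $K_0,\dots,K_k$, with the following property. Let $u(t)=u_k$ throughout block $k$. If slot $T-1$ lies in block $k$ and $\xi\in K_k$, then $E(t)=\sum_{s<t}(\xi-u(s))$ satisfies*
$$\|\Gamma E(T)\|\le c\,a_n\theta.$$

*Proof.* **The rule.** Set $m_k=0$ for $k<0$, and for $k\ge0$ define
$$m_k=2^k+m_{k-J},\qquad f_k=2^k-Mm_{k-J}.$$
In block $k$, an amount $f_k$ of time goes to fresh service, and the rest goes to repairing the estimate from block $k-J$. By induction and the choice of $J$,
$$m_k\le2^{k+1},\qquad0\le f_k\le2^k,\qquad m_k-f_k=(M+1)m_{k-J}\le2^k/n.\tag{11}$$
We take
$$u_k=2^{-k}\big(f_k\tilde x_k+Mm_{k-J}\,y_k\big),\tag{12}$$
where $\tilde x_k\in K_k$ and $y_k\in P$ are specified next. This is a convex combination, so $u_k\in P$.

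The point $y_k$ is needed only when $j=k-J\ge0$. If $j$ is good, let $y_k$ attain the minimum that defines $w_j$. If $j$ is bad, let $y_k=x_k$. In both cases, put
$$\rho_j=(x_k-x_j)-M(y_k-x_k),\qquad v_j=m_j\rho_j+f_j(x_j-\tilde x_j).$$
The vector $v_j$ is the error that remains after the repair. We accumulate these errors in a virtual queue:
$$U_j=0\quad(j\le0),\qquad U_{j+1}=[U_j+v_j]^+\quad(j\ge0).$$

For a non-Euclidean norm, let $\tilde x_k=x_k$. For the Euclidean norm, let $\hat x_k$ maximize $U_{k-J}^Tx$ over $x\in K_k$, and let
$$\tilde x_k=\begin{cases}\hat x_k,&\text{if }f_k\,U_{k-J}^T(\hat x_k-x_k)\ge4J\theta^2,\\ x_k,&\text{otherwise}.\end{cases}\tag{13}$$
Thus we use the sharpest point unless a MW choice for the virtual queue is substantially better. Everything in (12) and (13) is known at the start of block $k$.

**Decomposition of the error.** Fix $T$, $k$, and $\xi$ as in the statement. For $0\le i\le k$, let
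$$\pi_i=m_i(\xi-x_i)+f_i(x_i-\tilde x_i),$$
and set $\pi_i=v_i=0$ for $i<0$. By (10) and (11), every $\pi_i$ and $v_i$ has norm at most $3\theta$. We claim that
$$2^i(\xi-u_i)=\pi_i-\pi_{i-J}+v_{i-J}.\tag{14}$$
This is immediate for $i<J$. For $j=i-J\ge0$, we have
$$v_j-\pi_j=m_j(x_i-\xi)-Mm_j(y_i-x_i).$$
Adding $\pi_i$ gives $2^i(\xi-x_i)+f_i(x_i-\tilde x_i)+Mm_j(x_i-y_i)$. This equals $2^i(\xi-u_i)$, because $f_i+Mm_j=2^i$.

Let $Z(0)=0$, and let $Z(t)=\sum_{j<i-J}v_j$ when slot $t-1$ lies in block $i$. Summing (14) over the blocks before $i$ gives $Z(t)$ plus at most $J$ terms $\pi_j$. The elapsed part of block $i$ contributes a vector of norm at most $9\theta$, again by (14). Hence
$$\|E(t)-Z(t)\|\le(3J+9)\theta,\qquad t\le T.$$
By (3), $\Gamma Z(T)=U_{k-J}$. Together with (4), this gives
$$\|\Gamma E(T)\|\le\|U_{k-J}\|+2\kappa(3J+9)\theta.$$
The second term is at most $c\,a_n\theta$, so it remains to bound the virtual queue.

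**General norms.** Here $v_j=m_j\rho_j$. Its norm is at most $2\theta w_j$ for good $j$, and at most $2\theta$ for bad $j$. By Lemma 2,
$$\|U_{k-J}\|\le\sum_{j<k-J}\|v_j\|\le2\theta n\sum_{j<k-J}\min(w_j,1/n)\le c\,\theta\,n\log^2(2n).$$

**The Euclidean norm.** The map $[\,\cdot\,]^+$ is nonexpansive, so
$$\|U_{j+1}\|\le\|U_j+v_j\|,\qquad\|U_j-U_{j-J}\|\le3J\theta.\tag{15}$$

Suppose first that $j$ is good. Let $d=f_j(x_j-\tilde x_j)$, so that $\|d\|\le\theta$. If $d\ne0$, then (13) and (15) give
$$U_j^Td\le-4J\theta^2+3J\theta^2\le-\theta^2.$$
In either case $\|U_j+d\|\le\|U_j\|$. Since $\|m_j\rho_j\|\le2\theta w_j$,
$$\|U_{j+1}\|\le\|U_j\|+2\theta w_j.\tag{16}$$

Suppose next that $j$ is bad. Then $\rho_j=x_{j+J}-x_j$, and
$$v_j=d'+(m_j-f_j)(x_{j+J}-x_j),\qquad\text{where }d'=f_j(x_{j+J}-\tilde x_j).$$
By (11), $\|v_j-d'\|\le\theta/n$ and $\|d'\|\le\theta$. Since $x_{j+J}\in K_j$, both cases of (13) give $U_{j-J}^Td'\le4J\theta^2$. Then $U_j^Td'\le7J\theta^2$ by (15), and
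$$\|U_{j+1}\|\le\sqrt{\|U_j\|^2+15J\theta^2}+\theta/n.\tag{17}$$

Let $n_j$ be the number of bad indices below $j$. For nonnegative numbers, $\sqrt{(s+s')^2+z}\le\sqrt{s^2+z}+s'$. Induction on (16) and (17) therefore gives
$$\|U_j\|\le\theta\sqrt{15Jn_j}+2\theta\sum_{i<j}\min(w_i,1/n).$$
By Lemma 2, this is at most $c\,\theta\sqrt n\log^{3/2}(2n)$. ∎

### 5.3. Planning with an Unknown Accuracy

Now suppose that a point $p(t)\in P$ is revealed at each time $t\ge1$, before $u(t)$ is chosen. For $x\in P$, let
$$\Theta(x,T)=\max_{1\le t\le T}t\,\|p(t)-x\|,\qquad\Theta(x,0)=0.$$

**Proposition 2.** *There is a rule that chooses $u(t)\in P$ from $p(1),\dots,p(t)$ such that, for every $x\in P$ and every $T$, the function $E(t)=\sum_{s<t}(x-u(s))$ satisfies*
$$\|\Gamma E(T)\|\le c\,a_n\big(b+\Theta(x,T)\big).$$

*Proof.* If $z,z'\in P$ and $\vartheta\ge b$, then
$$\max\big(\Theta(z,t),\Theta(z',t)\big)\le\vartheta\quad\Longrightarrow\quad\|z-z'\|\le\frac{4\vartheta}{t+1}.\tag{18}$$
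For $t\ge1$ this is the triangle inequality through $p(t)$. For $t=0$ it follows from $\operatorname{diam}P\le2b$.

Let $\vartheta(t)$ be the smallest of the numbers $b,2b,4b,\dots$ for which the compact set
$$\mathcal K(t)=\{z\in P:\ \Theta(z,t)\le\vartheta(t)\}$$
is nonempty. The function $\vartheta(\cdot)$ is nondecreasing. An *epoch* is a maximal interval of slots on which it is constant.

In an epoch that starts at time $\tau$, we run the rule of Proposition 1 afresh, with $\theta=4\vartheta(\tau)$ and $K_k=\mathcal K(\tau+2^k-1)$. We abandon it when the epoch ends. Within the epoch the sets are nested, and (18) gives (10).

Fix $x$ and $T\ge1$, and let $\bar\Theta=b+\Theta(x,T)$. By minimality, $\vartheta(t)\le2\bar\Theta$ for $t\le T$. Let the epochs, truncated at $T$, be $[\tau_{i-1},\tau_i)$ for $i=1,\dots,m$, with parameters $\vartheta_1<\dots<\vartheta_m$. Set $\vartheta_{m+1}=2\bar\Theta$. Since the parameters at least double between epochs,
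$$\sum_{i=1}^{m+1}\vartheta_i\le6\bar\Theta.$$

Choose $\xi_i\in\mathcal K(\tau_i-1)$ for $i\le m$, and set $\xi_{m+1}=x$. Applying (18) at time $\tau_i-1$ gives
$$\tau_i\|\xi_{i+1}-\xi_i\|\le4\vartheta_{i+1}.$$
Let $E_i(t)$ be the sum of $\xi_i-u(s)$ over the slots $s<t$ of epoch $i$. For $t\le T$,
$$E(t)=\sum_{i=1}^mE_i(t)+\sum_{i=1}^m\min(t,\tau_i)\,(\xi_{i+1}-\xi_i).$$
The second sum has norm at most $24\bar\Theta$. Each $E_i$ changes only during its own epoch, so Proposition 1 gives $\|\Gamma E_i(T)\|\le c\,a_n\vartheta_i$. The result follows from the subadditivity of $\Gamma$ and (4). ∎

### 5.4. Proof of Theorem 1

Apply Proposition 2 to $p(t)=\Lambda(D(t)/t)$, which is known at the start of slot $t$. This produces planned rates $u(t)\in P$.

**Rounding.** We maintain a vector $V(t)\in nP$, starting with $V(0)=0$. By convexity, $V(t)+u(t)\in(n+1)P$. By Carathéodory's theorem,
$$V(t)+u(t)=\sum_{i=0}^n\alpha_i(I-R)\mu^i,\qquad\mu^i\in\mathcal S,\quad\alpha_i\ge0,\quad\sum_i\alpha_i=n+1.$$
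Some $\alpha_i$ is at least 1. We choose $\mu(t)=\mu^i$ for such an $i$, and set
$$V(t+1)=V(t)+u(t)-(I-R)\mu(t),$$
which again lies in $nP$. This completes the definition of the policy.

**Unused service.** Let
$$X(t)=D(t)-(I-R)\sum_{s<t}\mu(s),\qquad Y(t)=\sum_{s<t}[\mu(s)-Q(s)]^+.$$
By (5), $Q(t)=Q(0)+X(t)+(I-R)Y(t)$.

Fix a queue $i$. If $Y_i(T)=0$, then $Q_i(T)\le Q_i(0)+X_i(T)$, because $R$ is nonnegative. Otherwise, let $s<T$ be the last slot with $\mu_i(s)>Q_i(s)$. Then $Y_i(T)-Y_i(s)=\mu_i(s)-Q_i(s)$. Since $RY$ is nondecreasing, $Q_i(T)\le\mu_i(s)+X_i(T)-X_i(s)$. Together, the two cases give
$$Q(T)\preceq\max\big(Q(0)+X(T),\ \beta+\Gamma X(T)\big).\tag{19}$$

**Conclusion.** Let $x=\Lambda(\lambda)$, and let $E$ be as in Proposition 2. Then
$$X(t)=t(\lambda-x)+\tilde X(t),\qquad\text{where }\tilde X(t)=\big(D(t)-t\lambda\big)+E(t)+V(t).$$
Since $\tilde X(0)=0$, we have $\tilde X(T)\preceq\Gamma\tilde X(T)$. Applying $\Gamma$ to the linear term gives $[T(\lambda-x)]^+\preceq q(T)$. So (19) implies
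$$Q(T)\preceq q(T)+\beta+\Gamma\tilde X(T).$$

The three terms of $\tilde X$ contribute to $\|\Gamma\tilde X(T)\|$ as follows.

- The first contributes at most $2\kappa\Delta_\lambda(T)$, by (4).
- The second contributes at most $c\,a_n(b+L\Delta_\lambda(T))$, by Proposition 2, since the Lipschitz condition gives $\Theta(x,T)\le L\Delta_\lambda(T)$.
- The third contributes at most $2nb$, since $|V(t)|\preceq n\beta$ for all $t$.

The theorem follows from the monotonicity of the norm. ∎

## 6. Proofs of the Converse Results

**Proof of Theorem 2.** Let $\lambda=(1,\dots,1)$ and fix $\ell\in\mathbb N$. Split the first $T=n(\ell+1)$ slots into $n$ windows of length $\ell+1$. In window $i$, queue $i$ receives nothing for $\ell$ slots and then receives $\ell+1$ units. In all other slots it receives one unit.

At any time, $D(t)-t\lambda$ has at most one nonzero component, and $\Delta_\lambda(T)=\ell$. Queue $i$ holds at least $\ell+1$ units at the end of its window, and cannot decrease afterwards. Thus $\|Q(T)\|_p\ge n^{1/p}\ell$ under every schedule. Letting $\ell\to\infty$ proves the claim. ∎

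**Proof of Theorem 3.** Fix a generating point $\lambda\in\mathcal A$ and $\ell\in\mathbb N$, and write $z(t)=D(t)-t\lambda$. We construct arrivals such that, whenever $t$ is a multiple of $\ell$,
$$Q(t)\in\tfrac\ell2\mathbb Z^2\qquad\text{and}\qquad0\le z_i(t)\le\tfrac\ell2,\quad i=1,2.$$

This holds at time zero. In each subsequent cycle of $\ell$ slots, we send work only in the last slot. Since $\lambda_i\ge1/2$, sending nothing would leave $z_i\le0$ at the end of the cycle. We send the amount that brings $z_i$ to zero, plus the amount in $[0,\ell/2)$ that makes $Q_i$ a multiple of $\ell/2$. The policy is causal, so this defines an arrival sequence. Throughout, $|z_i(t)|\le\ell$, and hence $\Delta_\lambda(T)\le\sqrt2\,\ell$ for all $T$.

Let $d(t)=\min(\mu(t),Q(t))$ be the actual service. Since $\|\lambda\|_2=1$,
$$\lambda^TQ(T)=\lambda^Tz(T)+\sum_{t<T}\big(1-\lambda^Td(t)\big).\tag{20}$$
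Because $\|d(t)\|_2\le1$, every summand is nonnegative, and it vanishes only if $d(t)=\lambda$.

Let $\mathcal D(\ell,H)$ be the set of actual service vectors produced by the $F$ modes at the nonnegative points of $\frac\ell2\mathbb Z^2$ with norm at most $H$. This set does not depend on $\lambda$, and
$$|\mathcal D(\ell,H)|\le F(2H/\ell+1)^2.$$

*Part (a).* By assumption, $\|Q(t)\|_2\le H:=C_0+\sqrt2\,C\ell$ for all $t$. The series in (20) is then bounded, so its terms tend to zero. At multiples of $\ell$, the vector $d(t)$ lies in the finite set $\mathcal D(\ell,H)$. That set must therefore contain $\lambda$. This holds for each of the $N$ generating points, so
$$N\le F\big(2C_0/\ell+2\sqrt2\,C+1\big)^2.$$
Letting $\ell\to\infty$ proves Part (a).

*Part (b).* Take $\ell=1$, and let $m=F(2H+1)^2$ and $\delta=1/(4m)$. The arc $\mathcal A$ has length $\pi/6>2m\delta$. So some $\lambda\in\mathcal A$ makes an angle of at least $\delta$ with every nonzero member of $\mathcal D(1,H)$. For every $d\in\mathcal D(1,H)$,
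$$1-\lambda^Td\ge1-\cos\delta\ge\frac1{48m^2}.$$
Use the arrivals constructed for this $\lambda$. If $\|Q(t)\|_2\le H$ for all $t\le T$, then (20) and $z(T)\succeq0$ give $H\ge T/(48m^2)$. Hence $T\le24F^2(2H+1)^5$. ∎

## 7. Discussion

### 7.1. Main Results

A time-uniform fluctuation bound requires neither knowledge of the arrival rates nor a polyhedral capacity region. The best network-independent constant is $\sqrt n$ in the Euclidean norm and $n$ in the $\ell_1$ norm, up to logarithmic factors. Attaining any such constant requires more information than the queue lengths: by Theorem 3, it cannot be done by a better choice of weights in a MW-type policy.

### 7.2. Open Problems

1. Can the logarithmic factors in Theorem 1 be removed?
2. Our policy replans only at the starts of blocks, but each plan maximizes a function defined by volumes. Can a constant polynomial in $n$ be achieved in polynomial time, given an oracle for maximum-weight service vectors?
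3. Can a causal policy follow the MW fluid solution from an arbitrary initial state, with a constant that depends only on $n$?
4. The quantity $\Delta_\lambda$ measures deviations in both directions. Is there a network-independent bound when the arrivals only satisfy upper token-bucket constraints with unknown rates?

## References

[1] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180.

[2] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139.

[3] A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746.

[4] R. L. Cruz. A calculus for network delay, Part I. *IEEE Trans. Inform. Theory* 37, 1991.

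[5] A. K. Parekh and R. G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: the single-node case. *IEEE/ACM Trans. Networking* 1, 1993.

[6] C.-S. Chang, W.-J. Chen, and H.-Y. Huang. On service guarantees for input-buffered crossbar switches: a capacity decomposition approach by Birkhoff and von Neumann. *IWQoS*, 1999.

[7] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37, 1992.

[8] R. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser. Convex dynamics and applications. *Ergodic Theory Dynam. Systems* 25, 2005.

[9] A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec. Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets. arXiv:1612.07287.

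[10] M. Andrews, K. Jung, and A. Stolyar. Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads. *STOC*, 2007.

[11] S. Lim, K. Jung, and M. Andrews. Stability of the Max-Weight protocol in adversarial wireless networks. arXiv:1201.3066.

[12] Q. Liang and E. Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672.

[13] H. Liang, C. Tang, and Y. Xu. Finite-time queue peak laws in stochastic networks: logarithmic scaling after geometric thresholds. arXiv:2606.18218.

[14] R. Pedarsani, J. Walrand, and Y. Zhong. Robust scheduling for flexible processing networks. arXiv:1610.03803.

[15] G. Rote. Pursuit-evasion with imprecise target location. *SODA*, 2003.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[17] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

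[18] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

[19] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[20] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41, 1981.
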